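\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hd}{H^{\mathrm{dyn}}}
\newcommand{\Ha}{H^{\mathrm{all}}}
\newcommand{\fl}[1]{\|#1\|_{\flat}}

\begin{document}
\title{Quantum Dynamical Entropy in High Dimensions, Flat Matrices and the Welch Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the PVM-dynamical entropy of every unitary $U$ on $\C^d$ up to an error that vanishes as $d\to\infty$. It equals $(1-t)\ln d+h(t)+O((\ln d)^{-1/7})$, uniformly in $U$, where $t=|\tr U|^2/d^2$ and $h$ is the binary entropy. The formula remains true if projective measurements of arbitrary rank are allowed. It follows from a theorem on matrices: every normal contraction on $\C^d$ has an orthonormal basis in which its diagonal is almost constant and all other entries have modulus at most $(\sigma+o(1))/\sqrt d$. Here $\sigma$ is the standard deviation of the eigenvalues, and no smaller constant is possible. We also show that the condition $|\tr U|\le\sqrt d$, which is necessary for $U$ to be chaotic, yields a basis in which no entry exceeds the modulus required of a rescaled Hadamard matrix by more than a factor $1+O(d^{-1/20})$. It is not exactly sufficient for any $d\ge5$. Finally, we deduce that complex codebooks asymptotically attain the Welch bound at every fixed redundancy larger than one.
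\end{abstract}

\section{Introduction}

Hold three perpendicular rods of equal length above the floor, with the sun overhead, and turn them until their shadows are as far from parallel as possible. The best position is the symmetric one, in which the shadows meet at $120^\circ$. Now take $2500$ perpendicular rods and a floor of dimension $1000$. A sum of squares tells us how good the shadows could conceivably be, but no symmetric position suggests itself, and in a random position some pairs of shadows are several times more correlated than the average pair. If the floor is replaced with a mirror, we are asking for a basis in which a given reflection has all its off-diagonal entries small. In this paper we answer that question asymptotically, over the complex numbers, for all unitary and indeed all normal operators. The answer tells us how much randomness can be drawn from a quantum evolution by repeated projective measurements.

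The entropy rate of successive measurement outcomes was proposed as a quantum counterpart of the Kolmogorov-Sinai entropy by Srinivas \cite{Sri}, Pechukas \cite{Pec}, and Beck and Graudenz \cite{BG}; see also \cite{SZ,CW}. S\l omczy\'nski and Szczepanek \cite{SS} studied its maximum over all orthonormal bases, the \textit{PVM-dynamical entropy} $\Hd(U)$. They called $U$ \textit{chaotic} if $\Hd(U)=\ln d$, and showed that this happens exactly when $\sqrt d\,U$ is a complex Hadamard matrix in some basis. They observed that chaotic unitaries satisfy $|\tr U|\le\sqrt d$, described them for $d=2,3$, and placed the Haar mean of $\Hd$ between $\ln d-(1-\gamma)$ and $\ln d$, where $\gamma$ is Euler's constant. Higher dimensions, measurements of higher rank and the semiclassical limit were among the directions they left open. The later analysis of powers of a unitary in \cite{OFK} concerns qubits. As far as we know, a formula for $\Hd$ has been available only for $d=2$ \cite{Slo,SS}.

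We prove that, uniformly over the unitary group and with no arithmetic condition on $d$,
\[
\Hd(U)=(1-t)\ln d-t\ln t-(1-t)\ln(1-t)+O\big((\ln d)^{-1/7}\big),\qquad t=|\tr U|^2/d^2 .
\]
Thus, of the $d-1$ spectral parameters on which the entropy may depend, only one survives in high dimensions. The upper bound is a consequence of Fano's inequality. The difficulty is to find a basis that attains it. A random basis will not do, since averaging over bases is what produces the loss $1-\gamma$ above.

We construct a basis that asymptotically minimizes even the largest off-diagonal entry. The problem of minimizing the largest entry over a unitary orbit is studied, under the name of apportionment, in \cite{CCGH}. For a projection it is essentially the problem of attaining the Welch bound \cite{Wel}. That bound is attained by equiangular tight frames, which are known for special parameters; the Steiner frames with a fixed block size \cite{FMT}, for example, have redundancy tending to an integer. We know of no earlier construction that is asymptotically optimal at every redundancy.

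Several classical ideas enter the proof. We use the computation behind Dillon's partial spread bent functions \cite{Dil}, mutually unbiased bases in prime dimension \cite{Iva}, and the device of inserting Hadamard matrices into a combinatorial design \cite{GS,WB,FMT}. The plan of an explicit main term followed by a small random correction is familiar from Kahane's ultraflat polynomials \cite{Kah}. The principal new step takes many copies of a matrix with entries of unequal size and spreads each entry over a region whose area is proportional to its squared modulus.

Sec.~\ref{S2} recalls the definitions and gives the upper bound. Sec.~\ref{S3} contains the algebraic constructions, which are assembled in Sec.~\ref{S4} into the theorem on normal matrices. The entropy formula is derived in Sec.~\ref{S5}. In Sec.~\ref{S6} we turn to chaotic unitaries and to codebooks.

\section{Quantum dynamical entropy - definition and upper bound}\label{S2}

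Throughout, $d\ge2$, and $M_d$ is the algebra of complex $d\times d$ matrices, with operator norm $\|\cdot\|$ and Hilbert-Schmidt norm $\|\cdot\|_2$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line. Put $\eta(x):=-x\ln x$, $\eta(0):=0$ and $h(x):=\eta(x)+\eta(1-x)$.

A \textsl{projection valued measure} (PVM) is a family $\Pi=(\Pi_1,\dots,\Pi_k)$ of non-zero orthogonal projections with sum $\I$. Let a system start in the state $\I/d$ and be measured repeatedly with the L\"uders instrument of $\Pi$, evolving by $U\in\mathsf U(d)$ between measurements. The outcomes form a stationary process $(\xi_n)$ with
\[
\Pr(\xi_1=i_1,\dots,\xi_n=i_n)=\frac1d\,\|\Pi_{i_n}U\cdots U\Pi_{i_2}U\Pi_{i_1}\|_2^2 .
\]
Its entropy rate is denoted by $H(U,\Pi)$. If $\Pi$ is given by an orthonormal basis $(e_j)$, the process is a Markov chain and
\begin{equation}\label{markov}
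H(U,\Pi)=\frac1d\sum_{j,l=1}^d\eta\big(|\langle e_j|U|e_l\rangle|^2\big).
\end{equation}
Following \cite{SS}, we write $\Hd(U)$ for the maximum of (\ref{markov}) over all bases. We write $\Ha(U)$ for the supremum of $H(U,\Pi)$ over PVMs of arbitrary rank, for which the process need not be Markov. Finally, let
\[
\Phi_d(t):=(1-t)\ln d+h(t),\qquad 0\le t\le1 .
\]

\begin{proposition}[upper bound]\label{upper}
For $U\in\mathsf U(d)$ and $t=|\tr U|^2/d^2$ we have $\Hd(U)\le\Ha(U)\le\Phi_d(t)$.
\end{proposition}

\begin{proof}
A PVM has at most $d$ outcomes, so $H(U,\Pi)\le\ln d$. This suffices for $t\le1/d$, because then $\eta(t)\ge t\ln d$ and $\Phi_d(t)\ge\ln d$.

Let $t\ge1/d$. The operator $D:=\sum_i\Pi_iU\Pi_i$ has the same trace as $U$. By the Cauchy-Schwarz inequality,
\[
s:=\Pr(\xi_2=\xi_1)=\|D\|_2^2/d\ge t .
\]
Stationarity and Fano's inequality give $H(U,\Pi)\le H(\xi_2|\xi_1)\le h(s)+(1-s)\ln(d-1)$. The last expression decreases on $[1/d,1]$, so it is at most $\Phi_d(t)$.
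\end{proof}

\section{Flat matrices: algebraic constructions}\label{S3}

For $X\in M_n$ put
\[
\fl{X}:=\sqrt n\,\max_{u,v}|X_{uv}| .
\]
This norm is multiplicative under tensor products. A unitary $X$ has $\fl X\ge1$, with equality exactly when $\sqrt n\,X$ is a complex Hadamard matrix. We call a matrix \textsl{hollow} if its diagonal is zero. Its \textsl{support} is the set of positions of its non-zero entries. We shall use the following consequence of Ingham's theorem \cite{Ing}:
\begin{equation}\label{primes}
\text{for }x\ge2,\text{ the primes nearest to }x\text{ from above and from below equal }x\,(1+O(x^{-1/3})).
\end{equation}

The first construction produces a hollow normal matrix from a list of eigenvalues. Let $K\le Q$ be powers of two, with $Q\ge2$. Rows and columns are indexed by the additive group
\[
\mathcal N:=\F_Q\times\F_Q\times\F_K,\qquad N:=|\mathcal N|=KQ^2,
\]
where for $K=1$ we read $\F_K$ as $\{0\}$. The last coordinate of $u\in\mathcal N$ is called its \textsl{colour} and is denoted by $\bar u$. We write $\chi$ for the canonical additive character, with values $\pm1$, of either field.

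\begin{lemma}[slopes]\label{slopes}
Let $\alpha(z,i)$, where $z\in\F_K$ and $i\in\mathbb Z_{Q/K}$, be $Q$ complex numbers with sum zero, and put
\[
\hat\alpha(c,i):=K^{-1/2}\sum_{z\in\F_K}\chi(cz)\,\alpha(z,i).
\]
There are mutually orthogonal projections $P_{z,i}\in M_N$, with all diagonal entries equal to $(Q-1)/Q^2$, such that $W:=\sum_{z,i}\alpha(z,i)P_{z,i}$ is hollow and
\[
\sqrt N\,|W_{uv}|\le\max_i|\hat\alpha(\bar u+\bar v,i)|\qquad(u,v\in\mathcal N).
\]
\end{lemma}

\begin{proof}
Fix a bijection $s\mapsto(z_s,i_s)$ from $\F_Q$ onto $\F_K\times\mathbb Z_{Q/K}$. For $x\in\F_Q\setminus\{0\}$, $s\in\F_Q$ and $z\in\F_K$, give the label $(z+z_s,i_s)$ to the character
\[
(a,b,c)\mapsto\chi(xa+xsb)\,\chi(zc)
\]
of $\mathcal N$. Let $P_{z,i}$ project onto the span of the $K(Q-1)$ characters labelled $(z,i)$. Its diagonal entries equal $K(Q-1)/N=(Q-1)/Q^2$.

If $u+v=(a,b,c)$, summation over $x$ and $z$ gives
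\[
W_{uv}=\frac{\sqrt K}{N}\sum_{s\in\F_Q}\big(Q\cdot\mathbf 1_{\{a+sb=0\}}-1\big)\,\chi(cz_s)\,\hat\alpha(c,i_s).
\]
Now $\sum_s\chi(cz_s)\hat\alpha(c,i_s)=\big(\sum_z\chi(cz)\big)\big(\sum_i\hat\alpha(c,i)\big)=0$, since the first factor vanishes for $c\ne0$ and the second for $c=0$. Hence $W_{uv}=0$ if $b=0$, and in particular $W$ is hollow. If $b\neq0$, exactly one $s$ satisfies $a+sb=0$, and $|W_{uv}|=|\hat\alpha(c,i_s)|/\sqrt N$.
\end{proof}

The bound in Lemma~\ref{slopes} varies with the colours. We wish to replace it by its quadratic mean. To do so we tensor $W$ with an identity matrix and choose a separate basis $V_u$ at each index, so that the entry $W_{uv}$ becomes the block $W_{uv}V_u^*V_v$. The next lemma confines the blocks between two given sets of indices to one of many disjoint regions, and leaves all other off-diagonal blocks perfectly flat.

\begin{lemma}[switch]\label{switch}
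Let $\mathcal A,\mathcal B\subset\mathcal N$ be disjoint and let $p\ge N$ be prime. For every \textsl{setting} $i\in\F_p^2\cup\{\mathrm{off}\}$ there are unitaries $V^i_u\in\mathsf U(p^4)$, $u\in\mathcal N$, such that for $u\ne v$ the matrices $T^i_{uv}:=(V^i_u)^*V^i_v$ have the following properties.
\begin{enumerate}
\item[(i)] If one of $u,v$ lies in $\mathcal A$ and the other in $\mathcal B$, then the $p^2$ matrices $T^i_{uv}$, $i\in\F_p^2$, have pairwise disjoint supports and $\fl{T^i_{uv}}=p$.
\item[(ii)] In all remaining cases, including $i=\mathrm{off}$, we have $\fl{T^i_{uv}}=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the space of $2\times2$ matrices over $\F_p$, with the entrywise bilinear pairing $y\cdot g$, and let $\omega:=e^{2\pi\mathrm i/p}$. For a two-dimensional subspace $L\subset G$ and $x,y\in G$, define a unit vector in $\C^G$ by
\[
\psi_{L,x,y}(g):=p^{-1}\,\mathbf 1_{x+L}(g)\,\omega^{y\cdot g}.
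\]
As $(x,y)$ runs over a set of representatives of $G/L\times G/L^\perp$, these vectors form an orthonormal basis. The intersection $(x+L)\cap(x'+L')$ is either empty or a coset of $L\cap L'$. Therefore $|\langle\psi_{L,x,y}|\psi_{L',x',y'}\rangle|$ equals $|L\cap L'|/p^2$ if
\begin{equation}\label{support}
x-x'\in L+L'\quad\text{and}\quad y-y'\in(L\cap L')^\perp,
\end{equation}
and is zero otherwise. So the transition matrix $T$ between the bases attached to $L$ and $L'$ has $\fl T=|L\cap L'|$.

Embed the field $\F_{p^2}$ in the ring $G$. The subspaces $g\F_{p^2}$, with $g$ invertible, form a family of $p^2-p\ge N$ planes. Any two of them meet only in $0$, and their non-zero elements are invertible. For the setting $\mathrm{off}$, assign distinct planes $L_u$ of this family to all $u\in\mathcal N$, and let the columns of $V_u^{\mathrm{off}}$ be the corresponding basis vectors.

For the other settings, identify $\mathcal N$ with a subset of $\F_p$. Keep $L_u$ for $u\notin\mathcal A\cup\mathcal B$. For $u\in\mathcal A$, let $L_u$ consist of the matrices whose columns are multiples of $(1,u)^{\mathsf T}$. For $v\in\mathcal B$, let $L_v$ consist of the matrices whose rows are multiples of $(1,v)$. The new planes contain only singular matrices, and two new planes of the same kind meet only in $0$. Hence $L_u\cap L_v=\{0\}$ except for the pairs in (i), which gives (ii).

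Fix ordered sets of representatives $(x,y)$ for all these planes. For $i=(i_1,i_2)$, let the column of $V^i_u$ with index $(x,y)$ be
\[
\psi_{L_u,\;x+i_1E_{22},\;y+i_2E_{11}}\quad\text{if }u\in\mathcal A,\qquad\psi_{L_u,x,y}\quad\text{otherwise},
\]
where $E_{11}$ and $E_{22}$ are matrix units. Let $u\in\mathcal A$ and $v\in\mathcal B$. Then $L_u\cap L_v$ is the line spanned by $(1,u)^{\mathsf T}(1,v)$, so $\fl{T^i_{uv}}=p$. This line is not orthogonal to $E_{11}$. Moreover, $L_u+L_v$ is the kernel of $g\mapsto(-u,1)\,g\,(-v,1)^{\mathsf T}$, and so does not contain $E_{22}$. Thus, at a given position of $T^i_{uv}$, the two conditions (\ref{support}) determine $i_1$ and $i_2$. This proves (i).
\end{proof}

\begin{proposition}[equalization]\label{equal}
Let $K\ge2$, and let $W\in M_N$ be hollow with $\sqrt N|W_{uv}|\le w(\bar u+\bar v)$ for a function $w\colon\F_K\to[0,\infty)$. Suppose that $\beta>0$ satisfies
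\[
w(0)\le\beta,\qquad\frac1{K-1}\sum_{c\ne0}w(c)^2\le\beta^2 .
\]
Then there are $N'\le N^{CK^3}$ and a unital $*$-homomorphism $\Psi\colon M_N\to M_{N'}$ that maps hollow matrices to hollow matrices and satisfies $\fl{\Psi(W)}\le(1+C/N)\beta$.
\end{proposition}

\begin{proof}
We shall superimpose $R:=(K-1)m$ copies of $W$, where $m:=N^{13}$.

\textit{Choice of primes.} For $c\in\F_K\setminus\{0\}$ put
\[
n_c:=1+\Big\lfloor\frac{N^6\,w(c)^2}{(K-1)\beta^2}\Big\rfloor ,
\]
so that $\sum_{c\neq 0} n_c\le N^6+K\le N^7$. Let $p_0$, $p_c$ $(c\neq0)$ and $\ell$ be the least primes with
\[
p_0^2\ge N^6+K,\qquad n_c\,p_c^2\ge m,\qquad\ell\ge R .
\]
Each is the least prime not below a number that is at least $N^3$. So (\ref{primes}) gives
\begin{equation}\label{budget}
p_0^2\,p_c^2\,w(c)^2\le\Big(1+\frac CN\Big)\frac{N^6m\,w(c)^2}{n_c}\le\Big(1+\frac CN\Big)R\beta^2,\qquad
\ell\,w(0)^2\le\Big(1+\frac CN\Big)R\beta^2 .
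\end{equation}
For $c\ne0$, choose pairwise disjoint sets $I_c\subset\F_{p_0}^2$ with $|I_c|=n_c$, and injections
\[
\{1,\dots,m\}\ni k\longmapsto\big(i_c(k),i'_c(k)\big)\in I_c\times\F_{p_c}^2 .
\]

\textit{Choice of bases.} Index the copies by $\rho=(\theta,k)$, where $\theta\in\F_K\setminus\{0\}$ and $1\le k\le m$. For $X\in M_N$ let $X^\rho_{uv}:=X_{\theta u,\theta v}$, where $\theta$ acts on $\mathcal N$ by multiplying the colour. Thus $X\mapsto X^\rho$ is conjugation by a permutation matrix.

For each unordered pair $\{a,b\}$ of distinct colours take $K$ switches, indexed by $c\in\F_K$. The switch with index $c$ uses the prime $p_c$, and its sets $\mathcal A,\mathcal B$ are the colour classes of $a$ and $b$. In the copy $\rho=(\theta,k)$ these $K$ switches are set as follows. With $c:=\theta(a+b)\ne0$, switch $0$ is set to $i_c(k)$, switch $c$ is set to $i_c'(k)$, and the others are off.

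One more factor takes care of pairs of equal colour. Number the elements of $\mathcal N$ by distinct residues modulo $\ell$, and do the same for the copies and for the colours. Let $S$ be the cyclic shift on $\C^\ell$, and let
\[
B_a:=\big(\ell^{-1/2}e^{2\pi\mathrm i(ax^2+xy)/\ell}\big)_{x,y\in\F_\ell}.
\]
These matrices are unitary, and the modulus of the quadratic Gauss sum gives $\fl{B_a^*B_b}=1$ for $a\ne b$.

Let $V_u^\rho\in\mathsf U(n)$ be the tensor product of $B_{\bar u}S^{u\rho}$ and the unitaries assigned to $u$ by all the switches, set as above. Here $n\le N^{CK^3}$. Put $T^\rho_{uv}:=(V_u^\rho)^*V_v^\rho$, and fix $u\ne v$.
\begin{itemize}
\item Suppose that $\bar u\ne\bar v$. Only two factors of $T_{uv}^\rho$ have norm $\fl\cdot$ different from one, and $\fl{T_{uv}^\rho}=p_0p_c$, where $c=\theta(\bar u+\bar v)$. Consider the switches of the pair $\{\bar u,\bar v\}$. Two copies with different $\theta$ have different $c$, hence different settings of switch $0$. Two distinct copies with the same $\theta$ differ at switch $0$ or at switch $c$. None of these settings is $\mathrm{off}$.
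\item Suppose that $\bar u=\bar v$. All switches contribute norm one, and the remaining factor is $S^{(v-u)\rho}$. So $\fl{T^\rho_{uv}}=\sqrt\ell$, and distinct copies give distinct powers of $S$.
\end{itemize}
In both cases the $R$ matrices $T^\rho_{uv}$ have pairwise disjoint supports. Since $\sqrt N|W^\rho_{uv}|\le w(\theta(\bar u+\bar v))$, the bounds (\ref{budget}) give
\begin{equation}\label{oneterm}
\sqrt N\,|W^\rho_{uv}|\,\fl{T^\rho_{uv}}\le(1+C/N)\sqrt R\,\beta .
\end{equation}

\textit{Superposition.} Let $(f_\rho)$ be the Fourier basis of $\C^R$, and put $N':=NnR$. Define $\Psi(X)$ as the block matrix with blocks
\[
\Psi(X)_{uv}:=\sum_\rho X^\rho_{uv}\;T^\rho_{uv}\otimes|f_\rho\rangle\langle f_\rho| .
\]
The map $\Psi$ is unitarily equivalent to $X\mapsto\bigoplus_\rho X^\rho\otimes\I_n$, so it is a unital $*$-homomorphism. If $X$ is hollow, the diagonal blocks vanish. For $u\ne v$, at most one $\rho$ contributes to any given entry of the block, and all entries of $|f_\rho\rangle\langle f_\rho|$ have modulus $1/R$. By (\ref{oneterm}), every entry of $\Psi(W)$ has modulus at most
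\[
\frac{(1+C/N)\sqrt R\,\beta}{\sqrt N\sqrt n\,R}=\frac{(1+C/N)\beta}{\sqrt{N'}} .\qedhere
\]
\end{proof}

We have little control over the arithmetic of $N'$. The last construction moves the matrix to any sufficiently large dimension, and distributes the unused part of the space evenly over the coordinates.

\begin{lemma}[change of dimension]\label{dimension}
Let $d\ge4n^3$ and $\delta:=C(n/d)^{1/6}$, with a suitable absolute constant $C$. There is a $*$-homomorphism $\Theta\colon M_n\to M_d$ such that the diagonal entries of $\Theta(\I)$ lie in $[1-\delta,1]$, and such that $\Theta(X)$ is hollow with $\fl{\Theta(X)}\le(1+\delta)\fl X$ whenever $X$ is hollow.
\end{lemma}

\begin{proof}
Let $q$ be the largest prime with $nq^2\le d$. By Bertrand's postulate $q\ge n$, so we may regard the indices $u=1,\dots,n$ as distinct elements of $\F_q$. By (\ref{primes}), $d/(nq^2)=1+O((n/d)^{1/6})$.

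Divide the $d$ coordinates into $nq$ blocks, indexed by $(u,y)$ with $y\in\F_q$, whose sizes satisfy $q\le r_{u,y}\le d/(nq)+1$. In the block $(u,y)$ choose $q$ distinct Fourier basis vectors $f_{u,y,x}$, $x\in\F_q$. Put
\[
\Theta(X):=\sum_{x,y\in\F_q}\ \sum_{u,v=1}^nX_{uv}\,|f_{u,y+ux,x}\rangle\langle f_{v,y+vx,x}| .
\]
The vectors $f_{u,y+ux,x}$ are orthonormal, so $\Theta$ is a $*$-homomorphism. The diagonal entries of $\Theta(\I)$ are the numbers $q/r_{u,y}\in[1-\delta,1]$.

Let $X$ be hollow. The entries of $\Theta(X)$ between blocks $(u,y')$ and $(v,y'')$ vanish if $u=v$. If $u\ne v$, the equations $y+ux=y'$ and $y+vx=y''$ have exactly one solution, so these entries have modulus at most $|X_{uv}|/q$. Hence $\fl{\Theta(X)}\le\sqrt{d/(nq^2)}\,\fl X$.
\end{proof}

\section{Flat matrices: arbitrary spectra}\label{S4}

Let $A\in M_d$ be normal with $\|A\|\le1$ and eigenvalues $\lambda_1,\dots,\lambda_d$. Put
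\[
\tau:=\frac1d\tr A,\qquad\sigma^2:=\frac1d\sum_j|\lambda_j-\tau|^2 .
\]
The Hilbert curve is a surjection of $[0,1]$ onto the square $[-1,1]^2\subset\C$ that is H\"older continuous with exponent $1/2$ \cite{Sag}. Choose a preimage of each eigenvalue and order the eigenvalues accordingly. Then, for every division of this list into runs of consecutive terms,
\begin{equation}\label{runs}
\sum_{\text{runs }\Lambda}(\operatorname{diam}\Lambda)^2\le C .
\end{equation}
Given $Q\le d$, divide the list into runs $\Lambda_1,\dots,\Lambda_Q$ of length $\lfloor d/Q\rfloor$ or $\lceil d/Q\rceil$. Let $\mu_g$ be the mean of $\Lambda_g$, let $\mu:=Q^{-1}\sum_g\mu_g$, and put $\alpha_g:=\mu_g-\mu$. Then
\begin{equation}\label{means}
\mu=\tau+O(Q/d),\qquad\sum_g\alpha_g=0,\qquad\frac1Q\sum_g|\alpha_g|^2\le\sigma^2+O(Q/d),
\end{equation}
the last by Jensen's inequality.

The constructions of Sec.~\ref{S3} will be applied to the numbers $\alpha_g$. A random choice of eigenvectors then restores the exact spectrum.

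\begin{lemma}[restoring the spectrum]\label{restore}
Let $4\le Q\le d^{1/5}$. Let $E_1,\dots,E_Q\in M_d$ be mutually orthogonal projections of equal rank whose diagonal entries lie in $[Q^{-1}-2Q^{-2},\,Q^{-1}-Q^{-2}]$. Then $A$ is unitarily similar to a matrix $A'$ with
\[
\Big\|A'-\tau\I-\sum_{g=1}^Q\alpha_gE_g\Big\|_\flat\le C\sqrt{\frac{\ln d}{Q}} .
\]
\end{lemma}

\begin{proof}
The common rank $r$ satisfies $d/(2Q)\le r\le d/Q-1\le|\Lambda_g|$. The projection $E_0:=\I-\sum_{g\geq 1}E_g$ has diagonal entries in $[1/Q,2/Q]$ and rank $r_0=d-Qr\ge d/Q$.

For $g\ge1$, consider the polytope of vectors $x\in[0,1]^{\Lambda_g}$ with $\sum_jx_j=r$ and $\sum_jx_j\lambda_j=r\mu_g$. It contains a constant vector, so it has a vertex. There are three real equations, so a vertex has at most three non-integer coordinates. Round these while preserving their sum. We obtain a sublist $\Lambda'_g\subset\Lambda_g$ of length $r$ with sum $r\mu_g+O(1)$. By (\ref{means}), the list $\Lambda_0'$ of the $r_0$ unused eigenvalues has sum $r_0\tau+O(Q)$. Thus the means of these lists satisfy
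\[
\mu'_g=\tau+\alpha_g+O(Q/d)\quad(g\ge1),\qquad\mu_0'=\tau+O(Q^2/d).
\]

For $0\le g\le Q$, let $D_g$ be a normal operator on the range of $E_g$ with eigenvalues $\Lambda'_g$. Let $V_g$ be independent Haar unitaries on these ranges, and put $A':=\bigoplus_gV_gD_gV_g^*$. This matrix is unitarily similar to $A$. Its expectation is $\sum_{g\ge0}\mu_g'E_g$, which differs from $\tau\I+\sum_{g\ge1}\alpha_gE_g$ by $O(Q^2/d)$ in operator norm. In the norm $\fl\cdot$ the difference is therefore $O(Q^2/\sqrt d)=O(Q^{-1/2})$.

To bound the fluctuations we use concentration of the Haar measure \cite[Ch.~5]{Mec}: if $F\colon\mathsf U(n)\to\mathbb R$ is $L$-Lipschitz for the Hilbert-Schmidt distance, then $\mathbb E\,e^{s(F-\mathbb EF)}\le e^{Cs^2L^2/n}$ for all real $s$. The contribution of $V_g$ to $A'_{jl}$ is a function with Lipschitz constant at most
\[
2\,\|D_g-\mu'_g\I\|\,\|E_ge_j\|\,\|E_ge_l\|\le\frac4Q\operatorname{diam}\Lambda_g',
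\]
on a unitary group of degree at least $d/(2Q)$. By independence, (\ref{runs}) and $\operatorname{diam}\Lambda_0'\le2$, the real and imaginary parts of $A'_{jl}-\mathbb EA'_{jl}$ are subgaussian with variance proxy $C/(Qd)$. A union bound over the $d^2$ entries shows that, with positive probability, all these deviations are at most $C\sqrt{\ln d/(Qd)}$.
\end{proof}

This lemma explains the role of the colours. It needs $Q$ to be much larger than $\ln d$, so we cannot afford a tensor factor for every pair of indices in $\mathcal N$. We can afford switches for every pair of colours, and (\ref{runs}) will show that the colours alone predict the size of an entry accurately enough.

\begin{theorem}[flattening]\label{flat}
Every normal $A\in M_d$ with $\|A\|\le1$ is unitarily similar to a matrix $A'$ such that
\begin{equation}\label{flatbound}
|A'_{jj}-\tau|\le\frac{\varepsilon_d}{\sqrt d},\qquad|A'_{jl}|\le\frac{\sigma+\varepsilon_d}{\sqrt d}\quad(j\ne l),
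\end{equation}
where $\varepsilon_d=C(\ln d)^{-1/7}$. The same statement holds with $\|A-\tau\I\|$ in place of $\sigma$ and with $\varepsilon_d=Cd^{-1/20}$.
\end{theorem}

\begin{proof}
By enlarging $C$ we may assume that $d$ is large. Choose powers of two $K$ and $Q$ within a factor two of $(\ln d)^{3/10}$ and $(\ln d)^2$, respectively.

Collect the runs $\Lambda_1,\dots,\Lambda_Q$ into $K$ batches of $Q/K$ consecutive runs. Index the batches by $z\in\F_K$ in any way, and let $\Delta_z$ be the diameter of the set of eigenvalues in batch $z$. By (\ref{runs}), $\sum_z\Delta_z^2\le C$. Number the runs of each batch cyclically by $i\in\mathbb Z_{Q/K}$, choosing the starting points uniformly and independently. The numbers $\alpha_g$ thus become an array $\alpha(z,i)$. Let $\alpha_*(z)$ be its mean over $i$, which is not random, and let $\hat\alpha_*(c):=K^{-1/2}\sum_z\chi(cz)\alpha_*(z)$.

For fixed $i$, the variables $\alpha(z,i)-\alpha_*(z)$, $z\in\F_K$, are independent, centred and bounded in modulus by $\Delta_z$. Hoeffding's inequality and a union bound over the $Q$ pairs $(c,i)$ give a numbering for which
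\[
|\hat\alpha(c,i)-\hat\alpha_*(c)|\le\epsilon:=C\sqrt{\frac{\ln Q}{K}}\qquad\text{for all }c,i .
\]
With this numbering, let $W=\sum_g\alpha_gP_g$ be the matrix of Lemma~\ref{slopes}. It satisfies the entrywise hypothesis of Proposition~\ref{equal} with $w(c):=|\hat\alpha_*(c)|+\epsilon$. By (\ref{means}) and Parseval's identity, $w(0)=\epsilon$ and
\[
\frac1K\sum_c|\hat\alpha_*(c)|^2=\frac1K\sum_z|\alpha_*(z)|^2\le\frac1Q\sum_g|\alpha_g|^2\le\sigma^2+O(Q/d).
\]
Since $\sigma\le1$, the proposition applies with $\beta=\sigma+C\epsilon$. It gives $\Psi\colon M_N\to M_{N'}$, where
\[
\ln N'\le CK^3\ln N\le C(\ln d)^{9/10}\ln\ln d .
\]
Hence $N'=d^{o(1)}$, and Lemma~\ref{dimension} applies with $n=N'$ and $\delta\le1/Q$.

Put $E_g:=\Theta(\Psi(P_g))$. These are mutually orthogonal projections. Each $P_g$ is the sum of $(Q-1)Q^{-2}\,\I$ and a hollow matrix, so each $E_g$ has the same diagonal as $(Q-1)Q^{-2}\,\Theta(\I)$. The $E_g$ therefore satisfy the hypotheses of Lemma~\ref{restore}. Moreover, $\sum_g\alpha_gE_g=\Theta(\Psi(W))$ is hollow, and
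\[
\fl{\Theta(\Psi(W))}\le(1+1/Q)(1+C/N)\beta\le\sigma+C\epsilon .
\]
Lemma~\ref{restore} now gives (\ref{flatbound}), because
\[
\epsilon+\sqrt{\ln d/Q}\le C(\ln d)^{-3/20}\sqrt{\ln\ln d}\le C(\ln d)^{-1/7}.
\]

For the second statement take $K=1$, and let $Q$ be a power of two within a factor two of $d^{1/9}$. Lemma~\ref{slopes} gives $\fl W\le\max_g|\alpha_g|\le\|A-\tau\I\|+O(Q/d)$. Omit $\Psi$ and apply Lemma~\ref{dimension} with $n=Q^2$. Then $\delta=O(d^{-7/54})$, which is at most $1/Q$ for large $d$. Lemma~\ref{restore}, applied to $E_g:=\Theta(P_g)$, adds an error $O(d^{-1/18}\sqrt{\ln d})=O(d^{-1/20})$.
\end{proof}

In every basis, the quadratic mean of the entries of $A-\tau\I$ is $\sigma/\sqrt d$. So the constant $\sigma$ in (\ref{flatbound}) cannot be lowered for any spectrum.

\section{PVM-dynamical entropy: all unitaries}\label{S5}

We can now match the bound of Sec.~\ref{S2}.

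\begin{theorem}[entropy formula]\label{formula}
For every $d\ge2$ and $U\in\mathsf U(d)$, with $t=|\tr U|^2/d^2$,
\[
\Phi_d(t)-C(\ln d)^{-1/7}\le\Hd(U)\le\Ha(U)\le\Phi_d(t).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{upper}, only the first inequality remains, and we may assume that $d$ is large. For a unitary, $\sigma^2=1-t$. Take the basis given by the first statement of Theorem~\ref{flat} and put $p_{jl}:=|U_{jl}|^2$. Then $p_{jj}=t+O(d^{-1/2})$, so
\[
\eta(p_{jj})=\eta(t)+O(d^{-1/2}\ln d).
\]
The other $p_{jl}$ in row $j$ are at most $(\sigma+\varepsilon_d)^2/d$ and sum to $1-p_{jj}$. Therefore
\begin{align*}
\sum_{l\ne j}\eta(p_{jl})&\ge(1-p_{jj})\ln\frac d{(\sigma+\varepsilon_d)^2}\\
&=\sigma^2\ln d-2\sigma^2\ln(\sigma+\varepsilon_d)+O(d^{-1/2}\ln d)\\
&\ge\sigma^2\ln d+\eta(\sigma^2)-2\sigma\varepsilon_d-Cd^{-1/2}\ln d .
\end{align*}
The last step uses $\ln(1+x)\le x$ when $\sigma>0$ and is trivial when $\sigma=0$. Add the two estimates and use (\ref{markov}).
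\end{proof}

In particular, projective measurements of higher rank can outperform the best basis by at most $O((\ln d)^{-1/7})$ nats per step. The theorem also identifies the unitaries whose entropy is asymptotically maximal.

\begin{corollary}\label{maximal}
Let $U_d\in\mathsf U(d)$ and $d\to\infty$. Then $\ln d-\Hd(U_d)\to0$ if and only if $|\tr U_d|=o(d/\sqrt{\ln d})$.
\end{corollary}

\begin{proof}
The deficit equals $t\ln d-h(t)+o(1)$, and $0\le h\le\ln2$. Each of the two conditions therefore forces $t\to0$ and $h(t)\to0$, and each is then equivalent to $t\ln d\to0$.
\end{proof}

Two examples show how the formula is used. A Toffoli gate acting on three qubits of a register of dimension $d$ has $t=9/16$, so its entropy is $\frac7{16}\ln d+h(\frac9{16})+o(1)$. The rotation of a spin $(d-1)/2$ through a fixed angle $\varphi\notin2\pi\mathbb Z$ has the bounded trace $\sin(d\varphi/2)/\sin(\varphi/2)$, so its entropy is $\ln d-o(1)$. The classical rotation has zero Kolmogorov-Sinai entropy. More generally, up to $o(1)$, the semiclassical behaviour of $\Hd$ for any family of quantum maps is determined by the moduli of their traces.

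\section{Almost chaotic unitaries and codebooks}\label{S6}

A unitary $U$ is chaotic exactly when the invariant
\[
b(U):=\min_{V\in\mathsf U(d)}\fl{V^*UV}
\]
equals one. When $b(U)=1+o(1)$, some basis and its image under $U$ are approximately mutually unbiased; cf.~\cite{KRSW}. This invariant, too, is governed by the trace.

\begin{theorem}\label{criterion}
Uniformly in $U\in\mathsf U(d)$,
\[
b(U)=\max\big\{1,\ |\tr U|/\sqrt d\big\}+O(d^{-1/20}).
\]
Consequently, $\Hd(U)\ge\ln d-Cd^{-1/20}$ whenever $|\tr U|\le\sqrt d$, and the Haar mean of $\Hd$ is $\ln d-O(d^{-1/20})$.
\end{theorem}

\begin{proof}
In any basis, some entry has modulus at least $1/\sqrt d$, and some diagonal entry has modulus at least $|\tau|$. This gives the lower bound. The second statement of Theorem~\ref{flat} gives
\[
b(U)\le\max\{1+|\tau|,\ \sqrt d\,|\tau|\}+Cd^{-1/20}.
\]
If $|\tau|\le2/\sqrt d$, then $1+|\tau|\le1+2/\sqrt d$. Otherwise $1+|\tau|\le2<\sqrt d\,|\tau|$. This proves the formula.

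By (\ref{markov}), $\Hd(U)\ge\ln d-2\ln b(U)$, which gives the second claim. The Haar mean of $|\tr U|^2$ is one, so $|\tr U|\le\sqrt d$ with probability at least $1-1/d$. The last claim follows.
\end{proof}

The error terms cannot simply be dropped.

\begin{proposition}\label{notexact}
For every $d\ge5$ there is a non-chaotic $U\in\mathsf U(d)$ with $|\tr U|<\sqrt d$.
\end{proposition}

\begin{proof}
Let $J$ be a Hermitian unitary with trace $k\in\{1,2\}$, where $k\equiv d\pmod 2$. Put $U_\varphi:=\cos\varphi\,J+\mathrm i\sin\varphi\,\I$. For small $\varphi>0$ we have $|\tr U_\varphi|<\sqrt d$. If $U_\varphi$ is chaotic, then in a suitable basis $\cos^2\!\varphi\,J_{jj}^2+\sin^2\!\varphi=1/d$ for all $j$. Thus $J_{jj}=\pm s$, where $s^2=1-(1-1/d)/\cos^2\!\varphi$. Taking the trace gives $s^2\in\{k^2/n^2:1\le n\le d\}$. This holds for only finitely many $\varphi\in(0,\pi/2)$.
\end{proof}

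We finally return to the shadows of the introduction. Welch \cite{Wel} proved that any $d>r$ unit vectors in $\C^r$ satisfy
\[
\max_{j\ne l}|\langle\phi_j|\phi_l\rangle|\ge\mathcal W(d,r):=\sqrt{\frac{d-r}{r(d-1)}} .
\]
Such a family is called a \textsl{codebook}, and $d/r$ is its \textsl{redundancy}.

\begin{corollary}[Welch bound]\label{welch}
For every $0<\kappa<1/2$ there is a constant $C_\kappa$ with the following property. For all positive integers $d,r$ with $\kappa\le r/d\le1-\kappa$, there are $d$ unit vectors in $\C^r$ such that
\[
\max_{j\ne l}|\langle\phi_j|\phi_l\rangle|\le\big(1+C_\kappa(\ln d)^{-1/7}\big)\,\mathcal W(d,r).
\]
\end{corollary}

\begin{proof}
We may assume that $d$ is large in terms of $\kappa$. Apply Theorem~\ref{flat} to a projection $P$ of rank $r$, for which $\tau=r/d$ and $\sigma^2=\tau(1-\tau)$. If $(e_j)$ is the resulting basis, the unit vectors $\phi_j:=Pe_j/\|Pe_j\|$ lie in the range of $P$ and satisfy
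\[
|\langle\phi_j|\phi_l\rangle|\le\frac{\sigma+\varepsilon_d}{\tau\sqrt d-\varepsilon_d}\qquad(j\neq l).
\]
It remains to note that $\mathcal W(d,r)=\sigma/(\tau\sqrt{d-1})$ and $\sigma,\tau\ge\kappa$.
\end{proof}

\section{Conclusions}

Up to an error that vanishes uniformly with growing dimension, the PVM-dynamical entropy is an explicit function of the modulus of the trace, whether or not measurements of higher rank are admitted (Theorem~\ref{formula}). The reason is that the variance of the spectrum is asymptotically the only obstacle to making all off-diagonal entries of a normal contraction small (Theorem~\ref{flat}). The same theorem shows that the mean entropy approaches its largest possible value (Theorem~\ref{criterion}), and that the complex Welch bound is asymptotically sharp at every fixed redundancy larger than one (Corollary~\ref{welch}).

These results are asymptotic. They neither characterize the exactly chaotic unitaries nor determine their volume, and Proposition~\ref{notexact} shows that the trace condition alone does not describe them. We also do not know the true order of the error in Theorem~\ref{formula}. The logarithmic rate comes from the number of switches in Proposition~\ref{equal}, and it is natural to ask whether a power of $d$ can be saved for every spectrum.

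Two further questions concern the matrices themselves. Theorem~\ref{flat} bounds every off-diagonal entry from above, and one may ask for a matching lower bound on each of them, as in Kahane's theorem. One may also ask for a version for real symmetric matrices and orthogonal changes of basis, which would extend Corollary~\ref{welch} to real codebooks.

\begin{thebibliography}{99}
\bibitem{Sri} M.~D. Srinivas, ``Quantum generalization of Kolmogorov entropy,'' \emph{J. Math. Phys.}, vol.~19, 1978.
\bibitem{Pec} P. Pechukas, ``Kolmogorov entropy and quantum chaos,'' \emph{J. Phys. Chem.}, vol.~86, 1982.
\bibitem{BG} C. Beck and D. Graudenz, ``Symbolic dynamics of successive quantum-mechanical measurements,'' \emph{Phys. Rev. A}, vol.~46, 1992.
\bibitem{SZ} W. S\l omczy\'nski and K. \.Zyczkowski, ``Quantum chaos: an entropy approach,'' \emph{J. Math. Phys.}, vol.~35, 1994.
\bibitem{CW} J.~P. Crutchfield and K. Wiesner, ``Intrinsic quantum computation,'' \emph{Phys. Lett. A}, vol.~372, 2008.
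\bibitem{SS} W. S\l omczy\'nski and A. Szczepanek, ``Quantum dynamical entropy, chaotic unitaries and complex Hadamard matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1612.03363.
\bibitem{OFK} A. Ortega, A.~B. Frigyik and M. Koniorczyk, ``Orders of chaoticity of unitaries,'' arXiv:2211.04210.
\bibitem{Slo} W. S\l omczy\'nski, \emph{Dynamical Entropy, Markov Operators, and Iterated Function Systems}. Krak\'ow: Jagiellonian Univ. Press, 2003.
\bibitem{CCGH} A. Clark, B.~A. Curtis, E.~K. Gnang and L. Hogben, ``Apportionable matrices and gracefully labelled graphs,'' \emph{Linear Algebra Appl.}, 2024.
\bibitem{Wel} L.~R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{FMT} M. Fickus, D.~G. Mixon and J.~C. Tremain, ``Steiner equiangular tight frames,'' \emph{Linear Algebra Appl.}, vol.~436, 2012.
\bibitem{Dil} J.~F. Dillon, ``Elementary Hadamard difference sets,'' Ph.D. thesis, Univ. of Maryland, 1974.
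\bibitem{Iva} I.~D. Ivanovi\'c, ``Geometrical description of quantal state determination,'' \emph{J. Phys. A}, vol.~14, 1981.
\bibitem{GS} J.-M. Goethals and J.~J. Seidel, ``Strongly regular graphs derived from combinatorial designs,'' \emph{Canad. J. Math.}, vol.~22, 1970.
\bibitem{WB} P. Wocjan and T. Beth, ``New construction of mutually unbiased bases in square dimensions,'' \emph{Quantum Inf. Comput.}, vol.~5, 2005.
\bibitem{Kah} J.-P. Kahane, ``Sur les polyn\^omes \`a coefficients unimodulaires,'' \emph{Bull. London Math. Soc.}, vol.~12, 1980.
\bibitem{Ing} A.~E. Ingham, ``On the difference between consecutive primes,'' \emph{Quart. J. Math.}, vol.~8, 1937.
\bibitem{Sag} H. Sagan, \emph{Space-Filling Curves}. New York: Springer, 1994.
\bibitem{Mec} E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{KRSW} A. Klappenecker, M. R\"otteler, I.~E. Shparlinski and A. Winterhof, ``On approximately symmetric informationally complete positive operator-valued measures and related systems of quantum states,'' \emph{J. Math. Phys.}, vol.~46, 2005.
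\end{thebibliography}

\end{document}
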